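# The Minimax Detection Exponent for Conditional Dependence in Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The TopHeat algorithm of Zhou, Kang, Zhong and Wang selects the edges of a heavy-tailed directed acyclic graph by testing whether the Azadkia–Chatterjee coefficient is zero. We determine how small this coefficient can be and still be detected. Consider testing $Y\perp\!\!\!\perp X\mid Z$, with $Z\in\mathbb R^q$, $(Z,X)\in\mathbb R^d$ and fixed $d>q\ge1$. The covariates satisfy a tail bound with index $\theta$ and are otherwise arbitrary. The conditional distribution functions of $Y$ given $(Z,X)$ and given $Z$ are locally Lipschitz with growth exponent $\beta$, and the denominator of the coefficient is bounded below. We prove that the minimax detection boundary is $n^{-\kappa+o(1)}$, where

$$
\kappa=\min\Big\{\frac4{d+4},\ \frac3{d+2},\ \frac2a,\ \frac{\theta}{\theta+(1+\beta)\max(a,2d/3)}\Big\},\qquad a=\frac{q(d+2)}{q+2}.
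$$

The fractional dimension $a$ lies strictly between $q$ and $d$. For scalar $X$, signals $n^{-c}$ are detectable for every $c<1/2$ if and only if $q\le3$ and $\theta\ge(1+\beta)a$. The lower bound concerns this nonparametric class and is not asserted for its linear submodel.

*Key words and phrases:* Azadkia–Chatterjee coefficient, conditional independence testing, heavy-tailed data, minimax lower bound, signed mixtures.

## 1. Introduction

Extreme observations can reveal the causal order of a heavy-tailed system (Gnecco et al., 2021). To obtain a directed acyclic graph (DAG), one must also decide which predecessors of a node are its parents. Zhou et al. (preprint) do this in the second step of their TopHeat algorithm. For a node $Y$, a candidate parent $X$ and the other variables $Z$ in the preceding layers, they test whether the coefficient $Q$ of Azadkia and Chatterjee (2021) vanishes.

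Their analysis of this step has three ingredients. Their Assumption 4 is a local Lipschitz condition. Their Proposition 1 states a root-$n$ deviation bound for the sample coefficient under polynomial tails. Their Assumption 5 then permits nonzero coefficients as small as $n^{-c}$, with $c$ arbitrarily close to $1/2$. This raises the question of which signals can be detected, by any test, on the strength of Lipschitz continuity and a tail bound.

We answer this question at the level of exponents, for every fixed dimension and every tail index. The main contribution is a lower bound showing that conditionally independent laws with an irregular covariate distribution can imitate conditionally dependent ones. They can do so even when the dependence is much larger than the error of predicting the conditional law of $Y$ from a nearby value of $Z$. This effect produces the fractional dimension $a$. For scalar $X$, the dimension $a$ governs the boundary whenever $q\ge4$, and it does so for every $q$ when the tails are heavy enough. We also construct a test that attains the exponent in all regimes.

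Section 2 describes the model and Section 3 the test. Section 4 states the results and their consequences for edge selection, and Section 5 concludes. All proofs are in the Supplementary Material below.

### 1.1 Related methods

Under the Lipschitz condition used here and exponential tails, Azadkia and Chatterjee (2021, Theorem 4.1) estimate $Q$ at rate $n^{-1/d}$, up to logarithms. Our detection exponent in that setting exceeds $1/d$ for all $d$, and exceeds $2/d$ for $d\ge5$. Shi et al. (2024) and Gao, Han and Li (2026) study the local power and the limit laws of the sample coefficient. Azadkia et al. (2025) obtain root-$n$ estimators of its unconditional version under additional derivatives and a covariate density bounded below. Gao, Gan and Ghosal (2026) debias a related test and leave its minimax optimality open.

Without restrictions, no valid conditional independence test has nontrivial power (Shah and Peters, 2020). Sample complexity bounds for discrete variables are given by Canonne et al. (2018). For continuous $Z$, the closest results are the minimax rates of Neykov et al. (2021) and Lundborg et al. (2024). Those rates concern bounded covariates and require the law of $X$ given $Z$ to vary smoothly. We assume neither, and the rate changes. To our knowledge, the terms of $\kappa$ involving $a$ or $\theta$ are new.

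Several tools are borrowed. The exponent $4/(d+4)$ is the classical one for Lipschitz signals (Ingster and Suslina, 2003). Normalizing by cell counts, and hiding light cells among heavy ones, come from discrete testing (Chan et al., 2014; Diakonikolas and Kane, 2016). Multiplying residuals from independent regressions is the cross-fitting idea of Newey and Robins (2018). Our main construction combines moment matching, as in Valiant (2011), with the signed de Finetti representation (Kerns and Székely, 2006; Janson et al., 2016). The new step is to keep every component of that representation inside the Lipschitz null hypothesis while controlling its total mass.

## 2. Heavy-tailed testing model

Fix $q,r\ge1$ and let $d=q+r$. We observe $n$ independent copies of $(W,Y)$, where $W=(Z,X)\in\mathbb R^q\times\mathbb R^r$ and $Y\in\mathbb R$ has law $F$. Write

$$g_t(w)=P(Y\ge t\mid W=w),\qquad \bar g_t(z)=P(Y\ge t\mid Z=z).$$

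The Azadkia–Chatterjee coefficient is $Q=\Delta/D$, where

$$
\Delta=\int E\{g_t(W)-\bar g_t(Z)\}^2\,dF(t),\qquad D=\int E[\bar g_t(Z)\{1-\bar g_t(Z)\}]\,dF(t).
$$

It is zero exactly when $Y\perp\!\!\!\perp X\mid Z$. Display (3.4) of Zhou et al. conditions on $W$ in the denominator. That gives $Q/(1-Q)$ and changes none of the exponents below.

Fix $\theta,A,C_1>0$, $\beta\ge0$ and $C_0\in(0,1/10]$.

**Assumption 1.** $P(\|W\|>x)\le Ax^{-\theta}$ for all $x\ge1$.

**Assumption 2.** There are $[0,1]$-valued versions of $g_t$ and $\bar g_t$ such that, for all arguments,

$$|g_t(w)-g_t(w')|\le C_1(1+\|w\|^\beta+\|w'\|^\beta)\|w-w'\|,\tag{2.1}$$

$$|\bar g_t(z)-\bar g_t(z')|\le C_1(1+\|z\|^\beta+\|z'\|^\beta)\|z-z'\|.\tag{2.2}$$

**Assumption 3.** $D\ge C_0$.

Up to the value of $C_1$, Assumption 2 is condition (A1) of Azadkia and Chatterjee (2021). Zhou et al. invoke that condition but display only (2.1). Proposition 1 below shows that (2.2) cannot be dropped.

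Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. The minimax risk at separation $\phi$ is

$$
\mathcal R_n(\phi)=\inf_{\text{tests}}\Big\{\sup_{P\in\mathcal P:\,Q=0}P(\text{reject})+\sup_{P\in\mathcal P:\,Q\ge\phi}P(\text{accept})\Big\},
$$

where tests may be randomized. Define

$$
a=\frac{q(d+2)}{q+2},\qquad a_*=\max\Big(a,\frac{2d}3\Big),\qquad
\kappa=\min\Big\{\frac4{d+4},\frac3{d+2},\frac2a,\frac\theta{\theta+(1+\beta)a_*}\Big\}.\tag{2.3}
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the fixed parameters.

## 3. Two-step testing algorithm

The first step removes the effect of $Z$ by matching. The second looks for residuals that agree within small cells of the space of $W$. The test uses the parameters of $\mathcal P$.

### 3.1 Construction of residuals

Take five disjoint subsamples of size $\lfloor n/5\rfloor$. Let $\widehat F$ be the empirical law of $Y$ in the first. Put $\mathcal H=L^2(\widehat F)$ and $\chi(y)=\mathbf 1\{y\ge\cdot\}\in\mathcal H$.

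From each other subsample keep an independent Poisson number of observations with mean $\nu=n/10$. Call the resulting samples $\mathcal D_1,\mathcal D_2,\mathcal D_1',\mathcal D_2'$. If a subsample is too short, accept the null. This has vanishing probability, so we treat the four samples as independent Poisson processes with intensity $\nu P$.

Enumerate the half-open unit lattice cubes of $\mathbb R^q$. Let $\iota(z)$ be the index of the cube containing $z$, plus the number in $[0,1)$ obtained by interleaving the binary digits of the fractional parts of $z$. This map, the Morton order, is injective. Every dyadic cube of side at most one is the preimage of an interval.

Give each observation the key $(\iota(Z),\zeta)$, where $\zeta$ is an independent uniform variable on $(0,1)$, and order the keys lexicographically. The *successor* of an observation is the point of $\mathcal D_2$ with the next larger key. Denote its values by $Z^+$ and $Y^+$. For dyadic $\ell\le1$, let $E_\ell$ be the event that the successor exists and that $Z,Z^+$ lie in the same dyadic cube of side $\ell$. For a side $\ell_0$ specified below, the residual is

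$$e=\{\chi(Y)-\chi(Y^+)\}\mathbf 1(E_{\ell_0}).\tag{3.1}$$

Note that $\|e\|\le1$.

### 3.2 Multiscale test

Set $\rho=n^{-\kappa}(\log n)^{3q}$. Let $\mathcal I$ be the set of pairs $R\in\{1,2,4,\ldots\}$, $h\in\{1,1/2,1/4,\ldots\}$ with $R^{-\theta}h^2\ge\rho$. Then $|\mathcal I|\lesssim\log^2n$. Each pair targets dependence of amplitude $h$ on the shell

$$S_R=\{w:R\le1+\|w\|<2R\}.$$

Define

$$
m=R^{1+\beta},\qquad N=nR^{-\theta},\qquad L=(m/h)^d,\qquad s=\frac{n\rho}{h^2},\qquad G=\frac{h^2s^2}{s+L}.\tag{3.2}
$$

Let $\ell_0$ be the smallest integer power of two that is at least $240Rs^{-1/q}$. Lemma 1 shows that $\ell_0\le1$ for large $n$.

Partition $S_R$ into cells by a cubic grid of side $c_1hR^{-\beta}$. By Assumption 2, the constant $c_1$ can be chosen so that every function $g_t(w)-\bar g_t(z)$ oscillates by at most $h/4$ on each cell. There are $O(L)$ cells, and $\nu P(W\in S_R)\lesssim N$.

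**Algorithm 1.** For each $(R,h)\in\mathcal I$:

1. Compute the residuals (3.1) of the observations in $\mathcal D_1$.
2. For each cell $\gamma$, containing $n_\gamma$ of these observations, put $V_\gamma=n_\gamma^{-1/2}\sum_{i:W_i\in\gamma}e_i$. Put $V_\gamma=0$ if $n_\gamma=0$.
3. Compute $V'_\gamma$ in the same way from $(\mathcal D'_1,\mathcal D'_2)$, and set $T_{R,h}=\sum_\gamma\langle V_\gamma,V'_\gamma\rangle$.

Reject if $T_{R,h}>G/\log n$ for some $(R,h)\in\mathcal I$.

## 4. Theoretical Guarantees

**Theorem 1 (Upper bound).** *Uniformly over $\mathcal P$, the type I error of Algorithm 1 tends to zero, and so does its type II error when $Q\ge n^{-\kappa}(\log n)^{3q+3}$.*

**Theorem 2 (Lower bound).** *For every $c>\kappa$, we have $\mathcal R_n(n^{-c})\to1$.*

An informal calculation explains the dimension $a$. On a bounded set with sparsely occupied cells of side $h$, about $n^2h^d$ pairs of observations share a cell. Each pair contributes a signal $h^2$. Under the null, a clustered covariate law can create order $n$ such pairs, each carrying a squared matching error $n^{-2/q}$. Equating $n^2h^{d+2}$ with $n^{1-2/q}$ gives $h^2=n^{-2/a}$. Theorem 2 shows that no bias correction improves this exponent.

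Edge selection in TopHeat corresponds to $r=1$ and $d=|\mathcal S_t|$, the number of variables in the preceding layers.

**Corollary 1 (Edge selection).** *Let $r=1$. Then*

$$a=\frac{q(q+3)}{q+2},\qquad \kappa=\min\Big\{\frac4{q+5},\ \frac2a,\ \frac{\theta}{\theta+(1+\beta)a}\Big\}.$$

*Moreover, $\mathcal R_n(n^{-c})\to0$ for all $c<1/2$ if and only if $q\le3$ and $\theta\ge(1+\beta)a$. Outside this range, no estimator $\widehat Q$ satisfies*

$$\sup_{P\in\mathcal P}P(|\widehat Q-Q|>x)\le C_3\exp(-C_4nx^2)$$

*for all $n$ and $x>0$ with fixed $C_3,C_4>0$.*

Table 1 gives some values.

*Table 1: Detection exponents for a scalar candidate parent.*

| Number of preceding variables $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $a$ | 4/3 | 5/2 | 18/5 | 14/3 | 40/7 | 27/4 |
| $\kappa$ for large $\theta$ | 2/3 | 4/7 | 1/2 | 3/7 | 7/20 | 8/27 |
| $\kappa$ for $\theta=1$, $\beta=0$ | 3/7 | 2/7 | 5/23 | 3/17 | 7/47 | 4/31 |

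Every exponent permitted by Assumption 5 of Zhou et al. satisfies $c>1/2-1/d$. For $d\ge7$ this gives $c>5/14>8/27\ge\kappa$, whatever the tail index. A uniform guarantee at those signal levels must therefore use more than Assumptions 1–3, such as the linearity of the structural equations.

The dimension $a$ also appears under the exponential tails assumed by Azadkia and Chatterjee.

**Corollary 2 (Exponential tails).** *Replace Assumption 1 by $P(\|W\|>x)\le Ae^{-A'x}$ for $x\ge1$, with fixed $A,A'>0$. Then Theorems 1 and 2 hold with $\kappa=\min\{4/(d+4),3/(d+2),2/a\}$, when Algorithm 1 is run with a sufficiently large fixed $\theta$.*

The last statement is a simple case of the argument of Shah and Peters (2020).

**Proposition 1.** *If (2.2) is removed from the definition of $\mathcal P$, there is a constant $\phi>0$ such that $\mathcal R_n(\phi)=1$ for all $n$.*

## 5. Conclusion

Under Assumptions 1–3 and in fixed dimension, the exponent (2.3) is the exact limit for detecting conditional dependence through $Q$. We have not determined the subpolynomial factor in the boundary. The least favorable laws have nonlinear regression functions and covariates with atoms, so linear models or regular covariate densities may allow faster rates. Adaptation to unknown $\theta$ and $\beta$ is also left open.

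## Supplementary Material

### S1. Proof of Theorem 1

Throughout, $n$ is large. For $(R,h)\in\mathcal I$ we have $1\le s\le N\le n$. Put

$$B=m^2N^{1-2/q}\quad(q\ge2),\qquad B=m^2/s\quad(q=1).$$

**Lemma 1.** *Uniformly on $\mathcal I$,*

$$G\ge\tfrac12(\log n)^3\max\{B,\sqrt{N\wedge L}\},\qquad R^\beta\ell_0=o(h).$$

*Proof.* We show that each of the four ratios

$$\frac{sh^2}{\sqrt L},\qquad\frac{s^2h^2}{L\sqrt N},\qquad\frac{sh^2}{B},\qquad\frac{s^2h^2}{LB}\tag{S.1}$$

is at least $\log^3n$. Their logarithms are affine in $(\log R,\log h)$. It therefore suffices to check the vertices of the triangle defined by $R\ge1$, $h\le1$ and $R^{-\theta}h^2\ge\rho$. Write $\Lambda=(\log n)^{3q}$. Note that $\kappa\le2/3$ and $\kappa\le2/a<2/q$.

At $R=h=1$, the first two ratios are $n\rho$ and $n^{3/2}\rho^2$. The third is $n^{2/q}\rho$ for $q\ge2$ and $(n\rho)^2$ for $q=1$. The fourth is $n\rho$ times the third. All are at least $\Lambda$.

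At $R=1$, $h^2=\rho$, the ratios are

$$n\rho^{1+d/4},\qquad n^{3/2}\rho^{1+d/2},\qquad n^{2/q}\rho,\qquad n^{1+2/q}\rho^{1+d/2}.$$

By (2.3), these too are at least $\Lambda$.

At $h=1$, $R^{-\theta}=\rho$, we have $s=N$, and the ratios are

$$N/m^{d/2},\qquad(N/m^{2d/3})^{3/2},\qquad(N/m^q)^{2/q},\qquad(N/m^a)^{1+2/q}.$$

Here $N/m^{a_*}=n\rho^{1+(1+\beta)a_*/\theta}\ge\Lambda$, so each ratio is at least $\Lambda^{1/q}=\log^3n$.

The first claim follows from $2G\ge\min(sh^2,s^2h^2/L)$. Since $B\ge m^2s^{1-2/q}$, the third ratio gives $ms^{-1/q}\le h(\log n)^{-3/2}$. This proves the second claim. ∎

Now condition on $\widehat F$. Regard $g(w)$, $\bar g(z)$ and $u(w)=g(w)-\bar g(z)$ as elements of the finite-dimensional space $\mathcal H$.

Let $U$ be the probability integral transform of an observation's key. It is uniform on $(0,1)$ and almost surely orders the observations as their keys do. The $U$-values in $\mathcal D_2$ form a Poisson process of rate $\nu$.

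A dyadic cube corresponds to an interval $(x_0,x_1)$ of $U$-values. A new observation falls in this cube and has no successor there with probability $\int_{x_0}^{x_1}e^{-\nu(x_1-x)}dx\le1/\nu$. At most $(6R/\ell)^q$ cubes of side $\ell$ meet $\{\|z\|\le2R\}$. Hence

$$P(W\in S_R,\ E_\ell^c)\le(6R/\ell)^q/\nu.\tag{S.2}$$

Fix $(R,h)\in\mathcal I$ and discard cells of probability zero. Put $p_\gamma=P(W\in\gamma)$, $\lambda_\gamma=\nu p_\gamma$ and $v_\gamma=E\sqrt{n_\gamma}$. Then

$$\frac{\lambda_\gamma^2}{1+\lambda_\gamma}\le v_\gamma^2\le\lambda_\gamma(1\wedge\lambda_\gamma),\qquad \operatorname{Var}\sqrt{n_\gamma}\le1\wedge\lambda_\gamma.\tag{S.3}$$

The lower bound is Hölder's inequality $(En_\gamma)^3\le v_\gamma^2En_\gamma^2$. The upper bounds follow from Jensen's inequality, $\sqrt{n_\gamma}\le n_\gamma$, and $(\sqrt{n_\gamma}-\sqrt{\lambda_\gamma})^2\le(n_\gamma-\lambda_\gamma)^2/\lambda_\gamma$.

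Let $\mu$ and $\Sigma$ be the mean and covariance operator of $V=(V_\gamma)_\gamma$. Since $V'$ is an independent copy of $V$, we have $ET_{R,h}=\|\mu\|^2$.

**Lemma 2.** $\operatorname{Var}T_{R,h}\lesssim(N\wedge L)+\|\mu\|^2$.

*Proof.* We claim that, for any linear maps $A_\gamma$ from $\mathcal H$ into a common Euclidean space,

$$E\Big\|\sum_\gamma A_\gamma(V_\gamma-\mu_\gamma)\Big\|^2\le10\sum_\gamma(1\wedge\lambda_\gamma)\|A_\gamma\|_{\rm op}^2.\tag{S.4}$$

Given $\mathcal D_2$, the $V_\gamma$ are independent. Conditioning further on $n_\gamma$ shows that the total conditional variance of $V_\gamma$ is at most $P(n_\gamma\ge1)+\operatorname{Var}\sqrt{n_\gamma}\le2(1\wedge\lambda_\gamma)$.

It remains to bound the variance of the conditional mean

$$\Phi(\mathcal D_2)=\sum_\gamma\frac{v_\gamma}{p_\gamma}A_\gamma E\{e\mathbf 1(W\in\gamma)\mid\mathcal D_2\}.$$

The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7), applied to each coordinate, states that

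$$E\|\Phi-E\Phi\|^2\le\nu\int E\|\Phi(\mathcal D_2\cup\{o\})-\Phi(\mathcal D_2)\|^2\,dP(o).$$

Let $b(w)=v_\gamma\|A_\gamma\|_{\rm op}/p_\gamma$ on $\gamma$, with $b=0$ outside $S_R$. Put $\bar b(x)=E\{b(W)\mid U=x\}$. A point inserted at $U$-value $y$ changes the residual at $U$-value $x$ only if $x<y$ and $(x,y)$ contains no point of $\mathcal D_2$. The change has norm at most 2. The right side above is therefore at most

$$
4\nu\iint\bar b(x)\bar b(x')\int_{x\vee x'}^1e^{-\nu(y-x\wedge x')}\,dy\,dx\,dx'
\le4\iint\bar b(x)\bar b(x')e^{-\nu|x-x'|}\,dx\,dx'
\le\frac8\nu Eb(W)^2.
$$

By (S.3), $Eb(W)^2\le\nu\sum_\gamma(1\wedge\lambda_\gamma)\|A_\gamma\|^2_{\rm op}$. This proves (S.4).

Taking linear functionals in (S.4) gives $\|\Sigma\|_{\rm op}\le10$. Taking the identity on one cell at a time gives $\operatorname{tr}\Sigma\le10\sum_\gamma(1\wedge\lambda_\gamma)\lesssim N\wedge L$. Finally, $\operatorname{Var}T_{R,h}=\operatorname{tr}\Sigma^2+2\langle\mu,\Sigma\mu\rangle$. ∎

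**Lemma 3.** *(i) If $Q=0$, then $\|\mu\|^2\lesssim B\log n$. (ii) If $h^2P(W\in S_R,\|u(W)\|\ge h)\ge\rho$, then $\|\mu\|^2\gtrsim G$.*

*Proof.* We have $\mu_\gamma=v_\gamma E(e\mid W\in\gamma)$. Given $W$, its key and the keys of $\mathcal D_2$, the mean of $e$ is

$$\{u(W)+\bar g(Z)-\bar g(Z^+)\}\mathbf 1(E_{\ell_0}).\tag{S.5}$$

On $\{W\in S_R\}\cap E_\ell$, condition (2.2) gives $\|\bar g(Z)-\bar g(Z^+)\|\lesssim R^\beta\ell$.

(i) Here $u(W)=0$ almost surely. Split $E_{\ell_0}$ into the events $E_\ell\setminus E_{\ell/2}$ for dyadic $\ell\le\ell_0$, and the event $Z^+=Z$. Jensen's inequality, (S.2) and (S.3) yield

$$\|\mu\|^2\lesssim\sum_{\ell\le\ell_0}R^{2\beta}\ell^2\min\{N,(R/\ell)^q\}.$$

For $q=1$ the sum is $O(R^{2\beta+1}\ell_0)=O(B)$. For $q\ge2$, each term is at most $B$, because $\min(N,x)\le N^{1-2/q}x^{2/q}$. There are $O(\log n)$ terms with $\ell\ge1/n$. The remaining terms sum to $O(R^{2\beta}N/n^2)=O(B)$.

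(ii) Call a cell active if it meets $\{\|u\|\ge h\}$. The active cells have total probability at least $s/n$. For each of them there is a unit vector whose inner product with $u$ is at least $3h/4$ throughout the cell. By Lemma 1, the matching error in (S.5) has norm at most $h/4$. Thus, on an active cell,

$$\|E(e\mid W\in\gamma)\|\ge(h/2)P(E_{\ell_0}\mid W\in\gamma).$$

By (S.2) and the choice of $\ell_0$, we have $P(W\in S_R,E_{\ell_0}^c)\le s/(4n)$. The active cells with $P(E_{\ell_0}\mid W\in\gamma)\ge1/2$ therefore have total probability at least $s/(2n)$. Over these cells $\sum\lambda_\gamma\ge s/20$. By (S.3) and the Cauchy–Schwarz inequality,

$$\|\mu\|^2\ge\frac{h^2}{16}\sum\frac{\lambda_\gamma^2}{1+\lambda_\gamma}\ge\frac{h^2}{16}\,\frac{(\sum\lambda_\gamma)^2}{\sum(1+\lambda_\gamma)}\gtrsim G.\qquad∎$$

*Proof of Theorem 1.* Suppose $Q=0$. Lemmas 1 and 3 give $ET_{R,h}\lesssim G/\log^2n$. By Lemma 2 and Chebyshev's inequality,

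$$P(T_{R,h}>G/\log n)\lesssim\frac{(N\wedge L)\log^2n}{G^2}+\frac1G\lesssim\log^{-3}n.$$

A union bound over $\mathcal I$ controls the type I error.

Suppose instead that $Q\ge\rho\log^3n$, so that $\Delta\ge C_0\rho\log^3n$. As a function of the first subsample, $E\|u(W)\|^2$ is an average of $\lfloor n/5\rfloor$ independent $[0,1]$-valued variables with mean $\Delta$. It is at least $\Delta/2$ except with probability $O\{1/(n\Delta)\}=o(1)$. On the other hand,

$$E\|u(W)\|^2\le4\sum_{R,h}h^2P(W\in S_R,\|u(W)\|\ge h),$$

where the sum runs over all dyadic $R\ge1$ and $h\le1$. Each term is $O(R^{-\theta}h^2)$. Summing geometric series shows that the pairs outside $\mathcal I$ contribute $O(\rho\log n)$.

Since $|\mathcal I|\lesssim\log^2n$, some pair in $\mathcal I$ satisfies the hypothesis of Lemma 3(ii). For that pair,

$$P(T_{R,h}\le G/\log n)\lesssim\frac{N\wedge L}{G^2}+\frac1G\to0.\qquad∎$$

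### S2. Proof of Theorem 2

We use Le Cam's method in the following form. Suppose two priors give probability $1-o(1)$ to $\{P\in\mathcal P:Q=0\}$ and to $\{P\in\mathcal P:Q\ge\phi_n\}$, respectively. If their sample mixtures are at total variation distance $o(1)$, then $\mathcal R_n(\phi_n)\to1$.

#### S2.1 A family of admissible laws

Let $R\ge1$ and $h\in(0,1]$ be arbitrary, with $m,N,L$ as in (3.2). Put

$$\xi=hR^{-\beta},\qquad k=\lfloor m/h\rfloor,\qquad\eta=c_2h,$$

where $c_2>0$ is a small constant. Place a grid of $k^d$ cubes of side $\xi$ in $[R,2R]^d$. Each is the product of one of $k^q$ $Z$-cubes and one of $k^r$ $X$-cubes. The *core* of a cube is the concentric cube with half its side. The *mirror image* of a point is obtained by changing the sign of the last coordinate of $X$.

For a grid cube $\gamma$, let $\psi_\gamma(w)=\min\{1,4\operatorname{dist}(w,\gamma^c)/\xi\}$ on $\gamma$. Extend it as an odd function to the mirror image of $\gamma$, and by zero elsewhere. It equals 1 on the core.

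In all our constructions $Y\in\{-1,1\}$, and

$$E(Y\mid W=w)=f(z)+\eta\sum_\gamma\sigma_\gamma\psi_\gamma(w),\qquad E(Y\mid Z=z)=f(z).\tag{S.6}$$

Here $\sigma_\gamma\in\{-1,0,1\}$. The function $f$ vanishes outside $[R,2R]^q$, satisfies $|f|\le\eta$, and is $4c_2R^\beta$-Lipschitz. The covariate $W$ lies in $[R,2R]^d$ or its mirror image with probability at most $2c_2R^{-\theta}$, and otherwise $W=0$.

For small $c_2$, every such law belongs to $\mathcal P$:

- Assumption 1 holds because $\|W\|\le2\sqrt dR$.
- Both functions in (S.6) are $8c_2R^\beta$-Lipschitz and vanish when their argument has norm less than $R$. This gives Assumption 2.
- Both are bounded by $1/8$, so $D=P(Y=1)E\{1-f(Z)^2\}/4\ge(7/16)(63/256)>1/10$.

For binary $Y$ we also have

$$Q=\frac{E\{E(Y\mid W)-f(Z)\}^2}{E\{1-f(Z)^2\}}\ge E\{E(Y\mid W)-f(Z)\}^2.\tag{S.7}$$

#### S2.2 Bounds from sampling noise

**Lemma 4.** *Let $R$ and $h$ depend on $n$. Suppose that either*

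*(i) $N^2h^4/L\to0$, or*

*(ii) $N\to\infty$, $N\le L$ and $N^3h^4/L^2\to0$.*

*Then $\mathcal R_n(\phi_n)\to1$ for some $\phi_n\gtrsim R^{-\theta}h^2$.*

*Proof.* Take $f=0$. The mass assigned to a cube is always split equally between its center and the mirror image of its center. This makes $E(Y\mid Z)=0$. Under the null, all $\sigma_\gamma$ are zero.

(i) Give each cube probability $p_0=c_2R^{-\theta}/k^d$. Under the alternative, take independent uniform signs $\sigma_\gamma$. Then $Q\ge c_2R^{-\theta}\eta^2$. With $\sigma'$ an independent copy of $\sigma$, the chi-squared divergence of the mixture from the null satisfies

$$1+\chi^2=E\Big(1+p_0\eta^2\sum_\gamma\sigma_\gamma\sigma'_\gamma\Big)^n\le\exp(k^dn^2p_0^2\eta^4/2)\to1.$$

(ii) We use a Poisson experiment. Put $p=c_2N/k^d$, which is at most $1/2$ for small $c_2$. Independently, each cube is heavy with probability $p$ and light otherwise. Heavy cubes have intensity 1, light cubes have intensity $p$, and the origin has intensity $2n$. Under the alternative, $\sigma_\gamma$ is a uniform sign on light cubes and zero on heavy ones.

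With probability tending to one, the cubes carry total intensity at most $3c_2N$, and the light ones carry at least $c_2N/3$. The normalized intensity is then an admissible law. Under the alternative it has $Q\gtrsim R^{-\theta}h^2$. With probability tending to one, the process contains at least $n$ points, and so supplies $n$ independent observations from this law. It therefore suffices to compare the Poisson mixtures.

For one cube, a sufficient statistic is its count $j$ together with the signs $Y_i\psi_\gamma(W_i)$. Let $\pi_\lambda$ be the Poisson mass function with mean $\lambda$. Under the null, the count $j$ has probability at least $p\pi_1(j)$ and the signs are uniform. The divergence for one cube is thus at most

$$
\sum_{j\ge0}\frac{\pi_p(j)^2}{p\,\pi_1(j)}\Big\{\frac{(1+\eta^2)^j+(1-\eta^2)^j}2-1\Big\}
=\frac{e^{(1-p)^2}}p\{\cosh(p^2\eta^2)-1\}\lesssim p^3\eta^4.
$$

The cubes are independent, and $k^dp^3\eta^4\lesssim N^3h^4/L^2\to0$. ∎

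#### S2.3 Imitating dependence by conditionally independent laws

Assume $q\ge2$ and fix an integer $K\ge2$. Constants in this subsection may depend on $K$.

Put $J=\lfloor k^{r/(q+2)}\rfloor$. Divide the core of each $Z$-cube into $J^q$ equal cubes, called *blocks*. Since $J^{q+2}\le k^r$, we can assign $J^2$ $X$-cubes to each block so that blocks in the same $Z$-cube receive disjoint collections. The total number of blocks is

$$M=(kJ)^q\asymp(m/h)^a.\tag{S.8}$$

Consider one block and rescale it to $[0,1]^q$. We let $Z$ range over its core $[1/4,3/4]^q$. We let $X$ range over the centers of its assigned $X$-cubes and their mirror images, labeled $(j,\epsilon)\in\{1,\ldots,J^2\}\times\{-1,1\}$. We use two kinds of law on the block.

- A *signal law* $P_\sigma$ is indexed by $\sigma\in\{-1,1\}^{J^2}$. It makes $Z$ and $X$ independent and uniform, and has $E\{Y\mid Z,X=(j,\epsilon)\}=\eta\epsilon\sigma_j$.
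- A *null law* has an arbitrary distribution of $(Z,X)$ on this range, and $E(Y\mid Z,X)=f(Z)$. Here $f$ is $(2\eta/J)$-Lipschitz and vanishes on the boundary of $[0,1]^q$.

Give every block probability $c_2R^{-\theta}/M$ and a law of either kind. Put the remaining mass at $W=0$, with $Y$ a uniform sign there.

The resulting law has the form (S.6). Indeed, a block has side $\xi/(2J)$ in the original units. The functions $f$ of the null blocks therefore join, with zero elsewhere, into a function with Lipschitz constant $4\eta/\xi=4c_2R^\beta$. Each grid cube is used by at most one block. We give it the sign $\sigma_j$ if it is the $j$th cube of a signal block, and zero otherwise. On signal blocks, $E(Y\mid Z)=0$ by mirror symmetry.

If all blocks have null laws, then $Q=0$. If a fraction $x$ of them have signal laws, then (S.7) gives

$$Q\ge xc_2R^{-\theta}\eta^2.\tag{S.9}$$

**Lemma 5.** *There are priors $\Pi_0,\Pi_1$ on the laws of one block with the following properties.*

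*(i) $\Pi_0$ is supported on null laws.*

*(ii) $\Pi_1$ is supported on null and signal laws, and gives the signal laws probability $\gtrsim(\log n)^{-K}$.*

*(iii) For every $j\le K$, the mixtures $\int P^{\otimes j}d\Pi_0(P)$ and $\int P^{\otimes j}d\Pi_1(P)$ are at total variation distance $O(n^{-4})$.*

*Proof.* Let $\bar P=E_\sigma P_\sigma^{\otimes K}$, with $\sigma$ uniform. Write the observations as $(w_i,y_i)$, where $w_i=(z_i,x_i)$ and $x_i=(j_i,\epsilon_i)$. Let $\mathcal E$ be the event that the $z_i$ are at mutual distance at least $n^{-2}$. Then $\varepsilon:=\bar P(\mathcal E^c)\lesssim n^{-2q}\le n^{-4}$. We will write the restriction of $\bar P$ to $\mathcal E$ as a signed mixture of $K$th powers of null laws.

*Step 1: expansion of the labels.* Write $y_I=\prod_{i\in I}y_i$, and similarly for other sign vectors. Given the $w_i$, the labels have mass function

$$2^{-K}\sum_{I\subset\{1,\ldots,K\}}b_Iy_I,\qquad b_I=\eta^{|I|}\epsilon_I\,E_\sigma\prod_{i\in I}\sigma_{j_i}.$$

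The coefficient $b_I$ vanishes unless $I$ can be split into pairs with equal $j_i$. There are at most $K^K$ pairings, and each has probability $J^{-|I|}$. Averaging over the $x_i$, which are independent of the $z_i$, gives

$$E_x|b_I|\le K^K(\eta/J)^{|I|}.\tag{S.10}$$

*Step 2: removing $X$ from the regression function.* On $\mathcal E$, put $\delta_i=\min\{1/2,\min_{l\ne i}\|z_i-z_l\|\}$. For $\tau\in\{-1,1\}^K$, define

$$f_\tau(z)=\frac\eta J\sum_{i=1}^K\tau_i(\delta_i-2\|z-z_i\|)_+.$$

The summands are nonzero on disjoint open balls inside $[0,1]^q$. Hence $f_\tau$ is $(2\eta/J)$-Lipschitz, vanishes on the boundary, and satisfies $f_\tau(z_i)=\tau_i\eta\delta_i/J$. For uniform $\tau$,

$$E_\tau\Big[\tau_I\prod_{i=1}^K\{1+y_if_\tau(z_i)\}\Big]=y_I\prod_{i\in I}\frac{\eta\delta_i}J.$$

Let $P_i$ be the law under which $W=w_i$ and $EY=f_\tau(z_i)$. Combining the last identity with Step 1 gives

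$$
\bar P|_{\mathcal E}=E_{w,\tau}\big[\mathbf 1_{\mathcal E}\,v(w,\tau)\,P_1\otimes\cdots\otimes P_K\big],\qquad
v(w,\tau)=\sum_I\frac{b_I\tau_I}{\prod_{i\in I}(\eta\delta_i/J)}.\tag{S.11}
$$

By (S.10), $E_x|v|\lesssim\prod_i\delta_i^{-1}$. The powers of $\eta/J$ cancel because each block was given $J^2$ $X$-cubes.

*Step 3: the total weight.* Join each $z_i$ to its nearest neighbor. Almost surely all distances are distinct, so the resulting undirected graph is a forest. Each edge is chosen by at most two vertices, and all distances are bounded. Therefore

$$\prod_i\delta_i^{-1}\lesssim\sum_{\mathcal F}\ \prod_{\{i,l\}\in\mathcal F}\|z_i-z_l\|^{-2},$$

where $\mathcal F$ runs over the forests on $K$ vertices. Since $q\ge2$,

$$\sup_{z'\in[0,1]^q}\int_{[0,1]^q}\|z-z'\|^{-2}\mathbf 1(\|z-z'\|\ge n^{-2})\,dz\lesssim\log n.$$

For each forest, keep only the distance constraints along its edges and integrate out one leaf at a time. This gives

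$$E_{w,\tau}(\mathbf 1_{\mathcal E}|v|)\lesssim(\log n)^K.\tag{S.12}$$

*Step 4: identically distributed observations.* Inclusion–exclusion gives the polarization identity

$$
\frac1{K!}\sum_{\pi}P_{\pi(1)}\otimes\cdots\otimes P_{\pi(K)}
=\sum_{I\ne\emptyset}(-1)^{K-|I|}\frac{|I|^K}{K!}\Big(\frac1{|I|}\sum_{i\in I}P_i\Big)^{\otimes K},
$$

where $\pi$ runs over permutations. Each average on the right is a null law, with regression function $f_\tau$.

The measure $\bar P|_{\mathcal E}$ is exchangeable, so we may symmetrize (S.11) and apply this identity. We obtain

$$\bar P|_{\mathcal E}=\int P^{\otimes K}d\omega_+(P)-\int P^{\otimes K}d\omega_-(P),$$

where $\omega_\pm$ are positive measures on null laws. By (S.12), their masses $|\omega_\pm|$ are $O(\log^Kn)$. Comparing total masses gives $|\omega_+|-|\omega_-|=1-\varepsilon$.

Put $\Omega=1+|\omega_-|$ and fix any null law $P_*$. Define the probability measures

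$$\Pi_1=\Omega^{-1}\{\operatorname{Law}(P_\sigma)+\omega_-\},\qquad\Pi_0=\Omega^{-1}\{\omega_++\varepsilon\,\delta_{P_*}\}.$$

Their $K$-sample mixtures differ by $\Omega^{-1}(\bar P|_{\mathcal E^c}-\varepsilon P_*^{\otimes K})$, so their distance is at most $\varepsilon$. Taking marginals gives (iii). The signal laws have probability $1/\Omega$ under $\Pi_1$. ∎

**Lemma 6.** *Let $q\ge2$ and fix $K\ge2$. If $N\ge1$ and $(m/h)^a\ge Nn^{2/K}$, then $\mathcal R_n(\phi_n)\to1$ for some $\phi_n\gtrsim R^{-\theta}h^2(\log n)^{-K}$.*

*Proof.* Draw the block laws independently, from $\Pi_0$ under the null and from $\Pi_1$ under the alternative. The first prior always gives $Q=0$. By (S.8), $M\gtrsim n^{2/K}$, so $M/\Omega\to\infty$. Under the second prior, the fraction of signal blocks therefore exceeds $1/(2\Omega)$ with probability tending to one. Then (S.9) gives the required separation.

The block membership of the observations has the same distribution under both priors. The probability that some block receives more than $K$ observations is at most

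$$M(c_2N/M)^{K+1}\le n(N/M)^K\lesssim1/n.$$

Given the memberships, the data in different blocks are independent under each mixture. At most $n$ blocks are occupied. By Lemma 5(iii), the two sample mixtures are at distance $O(n^{-1}+n\cdot n^{-4})$. ∎

#### S2.4 Completion of the proof

Since $\mathcal R_n$ is nonincreasing, it suffices to treat each term that can attain the minimum in (2.3).

1. For $4/(d+4)$, use Lemma 4(i) with $R=1$ and $h^2=n^{-4/(d+4)}/\log n$.
2. The term $3/(d+2)$ is smaller than the first only if $d>4$. In that case use Lemma 4(ii) with $R=1$ and $h^2=n^{-3/(d+2)}/\log n$. Here $L\ge n^{3d/(2d+4)}\ge n=N$.
3. For $\theta/\{\theta+2(1+\beta)d/3\}$, use Lemma 4(ii) with $h=1$ and $R^{\theta+2(1+\beta)d/3}=n\log n$. Here $N=L^{2/3}/\log n\to\infty$.

If $q=1$, then $a=(d+2)/3\le2d/3$ and $2/a>3/(d+2)$, so these cases finish the proof. If $q\ge2$, two more cases remain.

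4. For $2/a$, use Lemma 6 with $R=1$ and $h^{-a}=n^{1+2/K}$.
5. For $\theta/\{\theta+(1+\beta)a\}$, use Lemma 6 with $h=1$ and $R^{\theta+(1+\beta)a}=n^{1+2/K}$. Here $N\ge1$ when $K$ is large.

If case 4 or 5 attains the minimum, the separation obtained is at least of order $n^{-(1+2/K)\kappa}(\log n)^{-K}$. Given $c>\kappa$, choose $K$ large enough that $(1+2/K)\kappa<c$. ∎

### S3. Proofs of the remaining statements

*Proof of Corollary 1.* For $d=q+1$, the inequality $a\ge2d/3$ reduces to $(q-1)(q+4)\ge0$. Also, $3/(d+2)\ge4/(d+4)$ for $q\le3$, and $3/(d+2)\ge2/a$ for $q\ge4$. This gives the formula for $\kappa$.

Since $a<4$ for $q\le3$, we have $\kappa\ge1/2$ exactly when $q\le3$ and $\theta\ge(1+\beta)a$. The equivalence now follows from Theorems 1 and 2.

If $\kappa<1/2$, choose $c\in(\kappa,1/2)$. An estimator with the stated deviation bound would make the test $\widehat Q>n^{-c}/2$ uniformly consistent at separation $n^{-c}$. This contradicts Theorem 2. ∎

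*Proof of Corollary 2.* The exponential bound implies Assumption 1 for every $\theta$, with a suitable constant. For large $\theta$, the last term of (2.3) does not attain the minimum. This gives the upper bound.

The constructions in cases 1, 2 and 4 of Section S2.4 have $R=1$. Thus $\|W\|\le2\sqrt d$ and $P(W\ne0)\le2c_2$, so the exponential bound holds when $c_2$ is small. ∎

*Proof of Proposition 1.* Take $R=h=1$, so that there is one grid cube $\gamma$, and let $E(Y\mid W)=\eta\psi_\gamma(W)$. With probability $1-c_2$, put $W=0$. Otherwise draw $Z$ uniformly from the core of the $Z$-cube, and let a fair coin place $X$ at the center of the $X$-cube or at its mirror image. This law has $Q\ge c_2\eta^2=:\phi$.

Now divide that core into $M'$ equal parts, and fix the coin's outcome in advance on each part. Then $X$ is a function of $Z$, so $Q=0$. All assumptions other than (2.2) still hold. Choose the fixed outcomes independently and uniformly. The resulting sample mixture can be coupled with the sample from the first law unless two observations fall in the same part. Hence $\mathcal R_n(\phi)\ge1-n^2/M'$. Let $M'\to\infty$. ∎
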